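# How many observations can the artificial jackknife delete? Minimax rates for Gaussian moving averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how accurately the optimal one-step forecast error can be estimated after $d$ randomly chosen observations are turned into missing values, as in the artificial delete-$d$ jackknife. The data are $T$ periods of an invertible Gaussian vector moving average of fixed dimension $n$ and order $r$, and $d/(nT)$ is bounded away from one. From one subsample, the minimax rate is $T^{-1/2}+d^{1-1/(4nr)}/T$. Uniform root-$T$ accuracy therefore survives if and only if $d=O(T^{2nr/(4nr-1)})$. Averaging a statistic over the subsamples gains at most a factor of order $(\log T)^3$, provided that its second moment is polynomially bounded in $T$. When a fixed fraction of the data is deleted, the best such average has worst-case rate $T^{-1/(4nr)+o(1)}$ for the artificial jackknife, against $T^{-1/2}$ for the block jackknife.

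## 1. Introduction

Tuning a forecasting model requires an estimate of its error on unseen data. A single pseudo out-of-sample exercise gives a noisy one, so it is tempting to repeat the exercise on many subsamples and average the results. Each subsample loses information, and for time series the loss depends on where the discarded observations lie. This paper measures that loss.

The jackknife goes back to Quenouille (1956), and its delete-$d$ version to Wu (1986) and Shao and Wu (1989). Künsch (1989) adapted it to stationary series by discarding blocks of consecutive observations. Pellegrino (2020) proposed the artificial delete-$d$ jackknife, which marks any $d$ entries as missing and so generates far more subsamples. That article tunes vector autoregressions and invertible vector moving averages in this way. Its asymptotic justification is that jackknife errors approach the error of the true forecast at rate $T^{-1/2}$, as with complete data.

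Earlier results make this rate plausible. The innovation variance can be estimated at rate $T^{-1/2}$ from complete data under regularity conditions (Hannan and Nicholls, 1977). So can the parameters of a fixed regular model with missing observations (Dunsmuir and Robinson, 1981). For partially observed first-order vector autoregressions, Dalle and De Castro (2021) obtained nearly matching minimax bounds, and Ruwanpathirana et al. (2026) gave upper bounds under convex constraints. In these results, missing a fixed fraction of the data affects the constants and leaves the exponent of $T$ unchanged.

Moving averages behave differently near non-invertibility. With complete data, a simple unit root is estimated at the faster rate $T^{-1}$ (Sargan and Bhargava, 1983; Davis and Song, 2011). On the other hand, parameters that are identified only at second order typically converge at rate $T^{-1/4}$ (Rotnitzky et al., 2000; Dovonon and Hall, 2018). This second mechanism is the closest antecedent of what follows, and accounts for the exponent $1/4$ in the scalar first-order case.

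This paper shows that scattered deletion changes the minimax exponent. Consider invertible Gaussian moving averages of fixed dimension $n$ and order $r$, with $d/(nT)$ bounded away from one. The smallest worst-case error with which one subsample can estimate the true forecast error is of order

$$
\frac1{\sqrt T}+\frac{d^{\,1-1/(4nr)}}{T}.
$$

The upper and lower bounds match up to constants over this whole range of $d$. I am not aware of an earlier minimax rate for this problem, even for $n=r=1$.

A bound for one subsample does not settle the matter for the jackknife, since the subsamples jointly contain all the data. I therefore show that the second term persists as a worst-case bias, up to a factor $(\log T)^3$, for the average of any statistic with polynomially bounded second moment. Within this class, no forecasting method, imputation or bias correction applied inside the subsamples can remove it. Block deletion has no such obstruction.

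The estimator builds on generalised least squares for linear covariance structures (Anderson, 1973). The bias bound adapts the polynomial approximation method of Lepski et al. (1999) and Cai and Low (2011). The main new ingredients are an information bound in terms of the gaps between deleted entries and a stability inequality for the innovation covariance. The latter differs from continuity estimates for spectral factorisation, such as those of Ephremidze et al. (2020), in measuring distance through a finite stretch of data.

## 2. Methodology

### 2.1. Foundations

This subsection describes the model and the quantity to be estimated. Fix $n,r\ge1$, $\bar\delta\in(0,1)$ and non-negative weights $w_1,\dots,w_n$ summing to one. Write

$$
m=nr,\qquad \varepsilon=\frac{d^{\,1-1/(4m)}}{T}.
$$

Positive constants $c,C$ may change from line to line. They depend only on $n$, $r$, $\bar\delta$ and, where it appears, $\kappa$. All statements hold for $T$ above a threshold depending on the same quantities.

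**Assumption 1 (Data).** *The observations $Y_1,\dots,Y_T\in\mathbb R^n$ satisfy*

$$
Y_t=V_t+\Xi_1V_{t-1}+\dots+\Xi_rV_{t-r},
$$

*where the $V_t$ are independent $N(0,\Sigma)$ and $\Sigma$ is positive definite. The polynomial $\Xi(z)=I+\sum_k\Xi_kz^k$ is non-singular for $|z|\le1$, and every series has variance at most one.*

Let $\Theta$ be the set of all such parameters $\theta=(\Xi_1,\dots,\Xi_r,\Sigma)$.

**Definition 1 (True error).** Following Pellegrino (2020), the true error is $err(\theta)=\sum_iw_i\Sigma_{ii}$.

**Definition 2 (Subsamples and averages).** A deletion scheme is a random set $J\subseteq\{1,\dots,n\}\times\{1,\dots,T\}$ independent of the data. The subsample $Y^{-J}$ has the entries in $J$ marked as missing. A statistic $h$ is any measurable real function of $Y^{-J}$, and its jackknife average is

$$
\bar h=\mathbb E\big[h(Y^{-J})\mid Y\big].
$$

**Definition 3 (Scattered scheme).** A scheme is scattered of size $d$ if $|J|=d$ and the law of $J$ is invariant under permutations of the time periods.

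*Remark 1.* The artificial jackknife is the scattered scheme that is uniform over all sets of $d$ entries. The scheme remains scattered if sets containing a whole period are excluded, as in the implementation of Pellegrino (2020). Deleting whole periods uniformly at random is another example. The block jackknife instead deletes one run of consecutive periods.

### 2.2. Existing error estimators

The artificial jackknife error is the average $\bar h$ of

$$
h(Y^{-J})=\frac1{T-t_0}\sum_{t>t_0}\ \sum_{i:(i,t)\notin J}w_i\big(Y_{i,t}-\hat Y^{-J}_{i,t|t-1}\big)^2, \tag{1}
$$

where the forecasts are fitted and computed on the subsample for given hyperparameters. Proposition 3 and Corollary 4 of Pellegrino (2020) state a root-$T$ rate for such estimators. Their restriction on the deletions is that $o(T)$ periods are entirely missing.

A stronger restriction is needed. For white noise and the correct forecast of zero, (1) has expectation $\{1-d/(nT)\}\,err$, so the stated rate fails when $\sqrt T\ll d\ll T$. Rescaling repairs this example. The question is whether some correction restores the rate across the model. For this reason, Definition 2 allows arbitrary statistics.

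### 2.3. A rate-optimal error estimator

Let $\mathscr F$ be the real vector space of functions

$$
H(\lambda)=\sum_{|k|\le r}C_ke^{-\mathrm ik\lambda},\qquad C_k\in\mathbb R^{n\times n},\quad C_{-k}=C_k'.
$$

Let $\mathscr F_+$ contain those that are positive definite at every frequency. By the matrix Fejér–Riesz theorem (Hannan, 1970), each $F\in\mathscr F_+$ has a unique factorisation

$$
F(\lambda)=\Xi(e^{-\mathrm i\lambda})\,\Sigma(F)\,\Xi(e^{-\mathrm i\lambda})^*,
$$

with $\Sigma(F)$ positive definite and $\Xi$ a real polynomial of degree at most $r$ that has $\Xi(0)=I$ and is non-singular for $|z|\le1$.

Write $\Gamma_L(H)$ for the $nL\times nL$ matrix with blocks $C_{s-t}$. If $F$ is the spectral density of the data, $\Gamma_L(F)$ is the covariance of $L$ consecutive periods. For $L>r$ and positive definite $S$, define a norm on $\mathscr F$ by

$$
\|H\|_S=\big\|S^{-1/2}\Gamma_L(H)S^{-1/2}\big\|_{\mathrm F},
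$$

where the right-hand side is a Frobenius norm.

**Definition 4 (Complete-block estimator).** Take the integers $K\asymp\max(d,\sqrt T)$ and $L\asymp T/K$ specified in Appendix A.2.

1. Cut the sample into segments of $L+r$ periods, and call the first $L$ periods of each a block. If fewer than $2K$ blocks are complete, set $h^*=0$.
2. Otherwise, let $S_1$ and $S_2$ be the uncentred sample covariances of the first $K$ and the next $K$ complete blocks.
3. Let $\tilde F$ minimise $\|S_1^{-1/2}\{S_2-\Gamma_L(H)\}S_1^{-1/2}\|_{\mathrm F}$ over $H\in\mathscr F$.
4. Let $\hat F$ be the first element of a fixed dense sequence in $\mathscr F_+$ such that $\|\hat F-\tilde F\|_{S_1}\le\inf_{G\in\mathscr F_+}\|G-\tilde F\|_{S_1}+K^{-1/2}$.
5. Set $h^*=\min\{1,\sum_iw_i\Sigma(\hat F)_{ii}\}$.

**Proposition 1.** *Under Assumption 1, for the artificial jackknife with $0\le d\le\bar\delta nT$,*

$$
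\sup_{\theta\in\Theta}\mathbb E_\theta\big|h^*(Y^{-J})-err(\theta)\big|\le C\,(T^{-1/2}+\varepsilon).
$$

*The jackknife average of $h^*$ satisfies the same bound.*

*Proof.* See Appendix A. ∎

*Remark 2.* The constant does not depend on the conditioning of $\Sigma$ or on how close the roots of $\det\Xi$ are to the unit circle or to each other.

### 2.4. Minimax properties and hyperparameter selection

This subsection shows that Proposition 1 is sharp, first for one subsample and then, up to logarithms, for averages. Appendix B contains the proofs.

**Proposition 2.** *Under Assumption 1, for every scattered scheme of size $d\ge0$ and every statistic $h$,*

$$
\sup_{\theta\in\Theta}\mathbb E_\theta\big|h(Y^{-J})-err(\theta)\big|\ge c\,(T^{-1/2}+\varepsilon).
$$

The hard processes are built by differencing white noise $m$ times and adding independent noise of variance $\eta$. The added noise raises the true error by order $\eta^{1/(2m)}$. To detect it, one must undo the differencing over long stretches, and missing entries interrupt these stretches. With $d$ stretches of length about $T/d$, the information about $\eta$ is at most of order $d\,(T/d)^{4m}=\varepsilon^{-4m}$.

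**Assumption 2 (Polynomial size).** *For a fixed $\kappa>0$, $\sup_{\theta\in\Theta}\mathbb E_\theta\,h(Y^{-J})^2\le T^\kappa$.*

**Proposition 3.** *Under Assumptions 1 and 2, for every scattered scheme of size $d\ge1$,*

$$
\sup_{\theta\in\Theta}\big|\mathbb E_\theta\bar h-err(\theta)\big|\ge\frac{c\,\varepsilon}{(\log T)^3}.
$$

Since this is a bound on the bias, it also holds for an average over any fixed number of randomly drawn subsamples.

*Remark 3.* Assumption 2 holds for (1) whenever the fourth moments of the forecasts are uniformly bounded by a power of $T$. Some size restriction is necessary. Otherwise, a statistic could vanish except when the first $d$ entries are deleted, and there equal $\binom{nT}{d}$ times a complete-data estimator computed on the remaining periods.

**Corollary 4.** *Under Assumption 1, the following statements hold.*

1. *For $d\le\bar\delta nT$, a worst-case error of order $T^{-1/2}$ is attainable from one artificial jackknife subsample if and only if $d=O(T^{2m/(4m-1)})$.*
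2. *Let both jackknives delete $n\lfloor\bar\delta T\rfloor$ entries. Among averages of statistics satisfying Assumption 2, the infimum of $\sup_\theta\mathbb E_\theta|\bar h-err(\theta)|$ is $T^{-1/(4m)+o(1)}$ for the artificial jackknife. For the block jackknife, it is of order $T^{-1/2}$.*

The same processes limit the choice of a forecast. A linear rule predicts $Y_{t+1}$ by $\sum_{k\ge1}\Pi_kY_{t+1-k}$, with square-summable coefficients. Let $R_\theta(\Pi)$ be its weighted mean squared error on an independent, complete copy of the process.

**Proposition 5.** *Under Assumption 1, for every scattered scheme of size $d\ge1$ and every linear rule $\hat\Pi$ chosen on the basis of one subsample,*

$$
\sup_{\theta\in\Theta}\mathbb E_\theta\big[R_\theta(\hat\Pi)-err(\theta)\big]\ge c\,\varepsilon.
$$

*The bound already holds over a suitable known pair of parameter values.*

*Remark 4.* Proposition 3 concerns one average, and Proposition 5 concerns tuning within a subsample. Neither covers non-linear functions of several averages, such as the minimiser of the jackknife error over a grid. A bound of this kind cannot hold for all such functions, because suitably weighted averages recover every product $Y_{i,s}Y_{j,t}$.

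*Remark 5.* The lower bounds are worst-case statements, and the hard processes approach non-invertibility as $T$ grows. They are compatible with root-$T$ estimation at each fixed $\theta$.

## 3. Application to the rule of thumb

Pellegrino (2020, Conjecture 1) suggests the value $\hat d$ that maximises the number of deletion sets containing no whole period. This choice lies far above the threshold in Corollary 4.

**Corollary 6.** *For $n\ge2$,*

$$
\frac{\hat d}{nT}\longrightarrow\frac{2^{n-1}-1}{2^n-1}.
$$

*Hence, under Assumptions 1 and 2, every jackknife average for a scattered scheme of size $\hat d$ has worst-case bias at least $c\,T^{-1/(4m)}(\log T)^{-3}$.*

*Proof.* See Appendix B.5. ∎

Table 1 reports some exponents. Its last row has the dimensions of the exchange-rate moving average in Pellegrino (2020). These are asymptotic worst cases, and they do not contradict the good performance reported on that dataset.

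**Table 1.** Minimax exponents for one artificial jackknife subsample.

| Series $n$ | Order $r$ | Largest order of $d$ with root-$T$ accuracy | Rate with a fixed fraction deleted |
|---|---|---|---|
| 1 | 1 | $T^{2/3}$ | $T^{-1/4}$ |
| 2 | 1 | $T^{4/7}$ | $T^{-1/8}$ |
| 1 | 4 | $T^{8/15}$ | $T^{-1/16}$ |
| 19 | 4 | $T^{152/303}$ | $T^{-1/304}$ |

## 4. Concluding comments

Artificial deletion preserves the order of a time series, but shortens its uninterrupted stretches. For Gaussian moving averages of fixed dimension and order, this changes the minimax rate for the true error to $T^{-1/2}+d^{1-1/(4nr)}/T$. Averaging statistics of polynomial size does not improve the exponent, however many subsamples are used.

When uniform accuracy matters, these results favour deleting a block or keeping $d$ small. With the estimator of Definition 4, $d=O(\sqrt T)$ preserves the root-$T$ rate for every fixed $n$ and $r$. The exact logarithmic factor for averages and the behaviour for growing $n$ and $r$ remain open.

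## Appendix A. The upper bound

In both appendices, $a=1/(2m)$ and $\langle g\rangle=(2\pi)^{-1}\int_{-\pi}^\pi g(\lambda)\,d\lambda$. The symbol $\preceq$ denotes the positive semidefinite order.

### A.1. Stability of the innovation covariance

**Lemma 1.** *There is $L_0=L_0(n,r)>r$ with the following property. If $F,G\in\mathscr F_+$, $L\ge L_0$ and $\tau=\|G-F\|_{\Gamma_L(F)}$, then*

$$
\Sigma(G)\preceq\exp\Big\{C\Big(\frac{\tau}{\sqrt L}+\frac{\tau^{a}}{L}\Big)\Big\}\,\Sigma(F).
$$

*Proof.* Let $\Xi$ be the factor of $F$, and put $B=\Xi\,\Sigma(F)^{1/2}$ and $H=G-F$. Functions of $z$ are evaluated at $z=e^{-\mathrm i\lambda}$. Define $\alpha(\lambda)=\|B^{-1}H(B^{-1})^*\|_{\mathrm{op}}$, so that $G\preceq(1+\alpha)F$.

*Step 1: reduction to a scalar integral.* Let $u\in\mathbb R^n$, and let $p$ be a bounded analytic row function on the unit disc with $p(0)=u'$. Factorising $G$ and keeping only the constant term in Parseval's identity gives $u'\Sigma(G)u\le\langle pGp^*\rangle$.

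Let $o$ be the scalar outer function with $|o|^2=1+\alpha$ on the circle. Then $1/o$ is bounded and $|o(0)|^2=\exp\langle\log(1+\alpha)\rangle$. Taking $p=u'\Xi^{-1}o(0)/o$ yields

$$
\Sigma(G)\preceq\exp\langle\log(1+\alpha)\rangle\,\Sigma(F). \tag{2}
$$

Let $A$ be the adjugate of $B$, a polynomial of degree at most $m-r$. For a unit vector $v\in\mathbb C^n$, set

$$
\varphi=|\det B|^2=v^*AFA^*v,\qquad \psi_v=v^*AHA^*v.
$$

These are real trigonometric polynomials of degree at most $m$, and $\alpha=\sup_v|\psi_v|/\varphi$.

*Step 2: local averages.* For an integer $j\ge1$, put $q_j(x)=(\sum_{s=0}^{j-1}e^{-\mathrm isx})^{m+1}$ and consider the Jackson kernel $k_j=|q_j|^2/\langle|q_j|^2\rangle$. On $[-\pi,\pi]$, the sum has modulus at most $\min(j,\pi/|x|)$. Its modulus is at least $2j/\pi$ for $|x|\le\pi/j$. Hence $k_j(x)\le Cj(1+j|x|)^{-2m-2}$ and

$$
\big\langle k_j(x)(1+j|x|)^{2m}\big\rangle\le C. \tag{3}
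$$

Let $\mathcal M$ be convolution with $k_j$. It multiplies $e^{\pm\mathrm is\lambda}$ by $\nu_s=\langle k_j(x)\cos sx\rangle$. By (3), $0\le1-\nu_s\le Cs^2/j^2$. Choose $j_0$ so that $\nu_0,\dots,\nu_m\ge1/2$ for all $j\ge j_0$. Set $L_0=(m+1)j_0$ and $j_1=\lfloor L/(m+1)\rfloor$, and fix $j_0\le j\le j_1$.

For row polynomials $p$ of degree less than $L$, $\langle pHp^*\rangle$ is the Hermitian form of $\Gamma_L(H)$ at the coefficients of $p$ in reverse order. Fix $\lambda$ and take

$$
p(\mu)=q_j(\mu-\lambda)\,v^*A(e^{-\mathrm i\mu}).
$$

Its degree is less than $(m+1)j-r$. Shifting its coefficients by multiples of $(m+1)j$ gives $\lfloor L/((m+1)j)\rfloor\ge cL/j$ polynomials of degree less than $L$. Their supports are more than $r$ apart, so they are orthogonal in the inner product defined by $\Gamma_L(F)$. All have the same ratio

$$
\langle pHp^*\rangle/\langle pFp^*\rangle=\mathcal M\psi_v(\lambda)/\mathcal M\varphi(\lambda).
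$$

The squared diagonal entries of a Hermitian matrix in an orthonormal system sum to at most its squared Frobenius norm. Therefore

$$
|\mathcal M\psi_v|\le C\tau\sqrt{j/L}\;\mathcal M\varphi \tag{4}
$$

at every frequency.

*Step 3: removing the averaging.* Write $\det B(z)=\det B(0)\prod_{i=1}^m(1-\beta_iz)$ with $|\beta_i|<1$, allowing $\beta_i=0$. Define

$$
W(\lambda)=|\det B(0)|^2\prod_{i=1}^m\big(|1-\beta_ie^{-\mathrm i\lambda}|+1/j\big)^2.
$$

Then $\varphi\le W$ and $W(\lambda+x)\le(1+j|x|)^{2m}W(\lambda)$. By (3), $\mathcal MW\le CW$.

The operator $\prod_{s=0}^m(I-\mathcal M/\nu_s)$ annihilates trigonometric polynomials of degree at most $m$. Expanding it gives

$$
\psi_v=\sum_{i=1}^{m+1}\gamma_i\,\mathcal M^{i-1}(\mathcal M\psi_v),\qquad\sum_i|\gamma_i|\le3^{m+1}.
$$

Since $\mathcal M$ preserves pointwise inequalities, (4) implies $|\psi_v|\le C\tau\sqrt{j/L}\,W$.

Let $x=x(\lambda)$ be the circular distance from $\lambda$ to the nearest $\arg\beta_i$, with $\arg0=0$. Then $|1-\beta_ie^{-\mathrm i\lambda}|\ge x/\pi$ for every $i$. Dividing by $\varphi$ gives

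$$
\alpha(\lambda)\le C\tau\sqrt{j/L}\,\Big(1+\frac\pi{jx}\Big)^{2m},\qquad j_0\le j\le j_1. \tag{5}
$$

*Step 4: choosing the scale.* If $x\ge1/j_1$, use $j=\max(j_0,\lceil1/x\rceil)$ in (5) to get $\alpha\le C\tau(Lx)^{-1/2}$. If $x<1/j_1$, use $j=j_1$ to get $\alpha\le C\tau(j_1x)^{-2m}$. There are at most $m$ points $\arg\beta_i$, so

$$
\langle\log(1+\alpha)\rangle\le C\int_0^\pi\frac{\tau\,dx}{\sqrt{Lx}}+C\int_0^\infty\log\big\{1+C\tau(j_1x)^{-2m}\big\}\,dx\le C\Big(\frac\tau{\sqrt L}+\frac{\tau^a}{j_1}\Big).
$$

As $j_1\ge cL$, the claim follows from (2). ∎

### A.2. Proof of Proposition 1

*Choice of blocks.* Put $c_0=1/\{3(L_0+r)\}$. If $d\le c_0T$, take

$$
K=\max\big(d,\lceil8\sqrt{nT}\rceil\big),\qquad L=\lfloor T/(3K)\rfloor-r.
$$

There are at least $3K$ blocks, of which at most $d\le K$ are incomplete.

If $d>c_0T$, put $p_0=\{(1-\bar\delta)/2\}^{nL_0}$ and take

$$
L=L_0,\qquad K=\big\lfloor p_0T/\{8(L_0+r)\}\big\rfloor.
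$$

A given set of $k$ entries is retained with probability $\prod_{i=0}^{k-1}\{1-d/(nT-i)\}$. Thus each block is complete with probability at least $p_0$, and the indicators of these events have non-positive covariances. The number of complete blocks has mean at least $4K$ and variance at most its mean. By Chebyshev's inequality, it is below $2K$ with probability at most $1/K$.

In both cases,

$$
L\ge L_0,\qquad K\ge64nL,\qquad KL\ge cT,\qquad c\sqrt T\le K\le C\max(d,\sqrt T). \tag{6}
$$

*Estimation of the spectral density.* Let $F$ be the true density and $\Gamma=\Gamma_L(F)$. Given $J$, the selected blocks are independent $N(0,\Gamma)$ vectors, because they involve disjoint sets of innovations.

For $p\le K$, the singular values of a $K\times p$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt K$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Apply this with $p=nL$ and $t=\sqrt K/8$. Let $\mathcal E$ be the event that there are $2K$ complete blocks and $\Gamma/2\preceq S_1\preceq2\Gamma$. Then $\mathbb P(\mathcal E^c)\le C/K$.

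Condition on $J$ and $S_1$ within $\mathcal E$. Choose a Frobenius-orthonormal basis $(E_i)$ of $S_1^{-1/2}\Gamma_L(\mathscr F)S_1^{-1/2}$, a space whose dimension depends only on $n$ and $r$. The corresponding coordinates of $\tilde F-F$ are $\operatorname{tr}\{E_iS_1^{-1/2}(S_2-\Gamma)S_1^{-1/2}\}$. They have mean zero and variance

$$
\frac2K\big\|\Gamma^{1/2}S_1^{-1/2}E_iS_1^{-1/2}\Gamma^{1/2}\big\|_{\mathrm F}^2\le\frac8K.
$$

Since $F\in\mathscr F_+$, we have $\|\hat F-F\|_{S_1}\le2\|\tilde F-F\|_{S_1}+K^{-1/2}$. On $\mathcal E$ we also have $\|\cdot\|_\Gamma\le2\|\cdot\|_{S_1}$. Hence $\tau=\|\hat F-F\|_\Gamma$ satisfies $\mathbb E[\tau^2\mathbf 1_{\mathcal E}]\le C/K$.

*Conclusion.* If $\tau\le1/2$, then $\Gamma_L(\hat F)\succeq\Gamma/2$, so $\|F-\hat F\|_{\Gamma_L(\hat F)}\le2\tau$. Applying Lemma 1 in both directions and using $err\le1$ gives

$$
|h^*-err|\le C\big(\tau/\sqrt L+\tau^a/L\big).
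$$

The event $\mathcal E\cap\{\tau\le1/2\}$ fails with probability at most $C/K$, and the loss never exceeds one. By Jensen's inequality and (6),

$$
\mathbb E|h^*-err|\le C\Big(\frac1{\sqrt{KL}}+\frac{K^{-1/(4m)}}L+\frac1K\Big)\le C(T^{-1/2}+\varepsilon).
$$

The conditional Jensen inequality gives the same bound for the average. ∎

## Appendix B. The lower bounds

### B.1. The hard processes

Order the series so that $w_1\ge1/n$, and identify the entry $(i,t)$ with the integer $n(t-1)+i$. For $0\le\eta\le1$, let

$$
X_s=2^{-m}\big(\Delta^m\xi_s+\sqrt\eta\,\xi'_s\big),\qquad Y_{i,t}=X_{n(t-1)+i}.
$$

Here $\xi$ and $\xi'$ are independent standard Gaussian white noises and $\Delta x_s=x_{s+1}-x_s$. The spectral density of $2^mX$ is

$$
f_\eta(\lambda)=|1-e^{\mathrm i\lambda}|^{2m}+\eta.
$$

The variance of $X_s$ is at most one, and its autocovariances vanish beyond lag $m=nr$. Those of $Y$ therefore vanish beyond lag $r$. For $\eta>0$, the spectral density of $Y$ is at least $4^{-m}\eta I$, so $Y$ has a parameter $\theta_\eta\in\Theta$. Let $e(\eta)$ be its true error, defined at $\eta=0$ by optimal prediction from the infinite past. Put $u(\eta)=\langle\log f_\eta\rangle$.

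**Lemma 2.** *For $0\le\eta\le\eta'\le1$, both $u(\eta')-u(\eta)$ and $e(\eta')-e(\eta)$ lie between $c(\eta'^a-\eta^a)$ and $C(\eta'^a-\eta^a)$.*

*Proof.* On $[-\pi,\pi]$, we have $(2|\lambda|/\pi)^{2m}\le f_0\le|\lambda|^{2m}$. Substituting $\lambda=\eta^ax$ shows that $du/d\eta=\langle1/f_\eta\rangle\asymp\eta^{a-1}$. The function $u$ is continuous at zero, with $u(0)=0$. Integration proves the claim for $u$.

The variance $\Sigma_{ii}$ is the optimal $i$-step prediction error of $X$. By Kolmogorov's formula, $\Sigma_{ii}=4^{-m}\sum_{j=0}^{i-1}b_j^2$, where

$$
\sum_{j\ge0}b_jz^j=\exp\Big\{\frac{u(\eta)}2+\sum_{k\ge1}u_k(\eta)z^k\Big\},\qquad u_k(\eta)=\langle\cos(k\lambda)\log f_\eta\rangle.
$$

Since $f_{\eta'}\ge f_\eta$, we have $|u_k(\eta')-u_k(\eta)|\le u(\eta')-u(\eta)$. The true error is a smooth function of the bounded vector $(u,u_1,\dots,u_{n-1})$, which gives the upper bound.

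Each $\Sigma_{ii}$ is non-decreasing in $\eta$, because the error of every fixed linear predictor is. The lower bound follows from $\Sigma_{11}=4^{-m}\exp u(\eta)$ and $w_1\ge1/n$. ∎

### B.2. Information in a subsample

Let $z_1<\dots<z_d$ be the deleted positions, with $z_0=0$ and $z_{d+j}=nT+j$ for $j\ge1$. Define

$$
\Lambda(J)=\sum_{i=0}^d(z_{i+1}-z_i)^{4m}.
$$

Given $J$, the retained entries of $2^mX$ have covariance $\Omega_J+\eta I$, where $\Omega_J$ does not depend on $\eta$.

**Lemma 3.** *For every $J$, the matrix $\Omega_J$ is positive definite and $\operatorname{tr}\Omega_J^{-2}\le m^{4m}\Lambda(J)$.*

*Proof.* Extend a vector $x$ indexed by the retained positions to $\mathbb Z$ by zeros. Then $x'\Omega_Jx=\sum_s(\Delta^mx_s)^2$.

For the multiples $j$ of $m$ with $0\le j\le d$, set $I_j=[z_j,z_{j+m}]$ and $\ell_j=z_{j+m}-z_j$. Each retained position lies in exactly one $I_j$. Let $Q_j$ be the matrix of the form $\sum_{s:[s,s+m]\subseteq I_j}(\Delta^mx_s)^2$ on the retained positions of $I_j$. No term appears in two of these forms, so $\Omega_J\succeq\bigoplus_jQ_j$.

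We bound $Q_j^{-1}$ by a discrete Rolle argument. Suppose that a sequence $y$ has weakly alternating signs at $s_0<\dots<s_k$. Each difference $y_{s_{i+1}}-y_{s_i}$ is the sum of $\Delta y$ over $[s_i,s_{i+1})$. Hence $\Delta y$ has weakly alternating signs at $k$ points, one in each of these intervals.

The sequence $x$ has $m+1$ zeros in $I_j$. By induction, for each $k<m$, $\Delta^kx$ takes a non-negative and a non-positive value on $[z_j,z_{j+m}-k]$. Its maximum modulus there is thus at most the sum of $|\Delta^{k+1}x|$ over $[z_j,z_{j+m}-k-1]$. Iterating and applying the Cauchy–Schwarz inequality gives

$$
\max_{s\in I_j}x_s^2\le\ell_j^{2m-1}\,x'Q_jx.
$$

It follows that $Q_j$ is positive definite and that each diagonal entry of $Q_j^{-1}$ is at most $\ell_j^{2m-1}$. Therefore $\operatorname{tr}Q_j^{-2}\le(\operatorname{tr}Q_j^{-1})^2\le\ell_j^{4m}$. By monotonicity of eigenvalues, $\operatorname{tr}\Omega_J^{-2}\le\sum_j\ell_j^{4m}$.

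Each $\ell_j$ is a sum of $m$ gaps. At most $m-1$ of the gaps used lie beyond $z_{d+1}$, and these equal one. Convexity gives $\sum_j\ell_j^{4m}\le m^{4m-1}(\Lambda+m-1)\le m^{4m}\Lambda$. ∎

**Lemma 4.** *For a scattered scheme of size $d\ge1$ and any fixed $\kappa>0$,*

$$
\mathbb E\Lambda(J)\le C\varepsilon^{-4m},\qquad\mathbb P\big\{\Lambda(J)>C(\varepsilon^{-1}\log T)^{4m}\big\}\le T^{-\kappa-4}.
$$

*Proof.* Put $\delta=d/(nT)$. At least $d/n$ periods contain a deleted entry. Given their number, they form a uniformly random subset of the periods. Thus $k$ specified periods are all complete with probability at most $e^{-\delta k}$.

For $0\le s\le nT$, let $g(s)$ be the length of the interval $[z_i,z_{i+1})$ containing $s$. If $g(s)>x$, then all integers in $[s-x/2,s]$ or all integers in $(s,s+x/2]$ are retained positions. Each of these ranges contains at least $x/(2n)-3$ whole periods. Hence

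$$
\mathbb P\{g(s)>x\}\le2e^3e^{-\delta x/(2n)}.
$$

Now $\Lambda=\sum_sg(s)^{4m-1}$ and $T\delta^{-(4m-1)}\asymp\varepsilon^{-4m}$. Integrating the tail bound proves the first claim. A union bound at $x=C\delta^{-1}\log T$ proves the second. ∎

### B.3. Proofs of Propositions 2 and 5

We use Le Cam's two-point argument. If two laws have Kullback–Leibler divergence at most $1/4$, Pinsker's inequality puts their total variation distance below $1/2$. If two non-negative losses always sum to at least $b$, one of the two expected losses is then at least $b/4$.

Take $\eta=c_1\varepsilon^{2m}$ with $c_1$ small, and note that $\varepsilon\le CT^{-1/(4m)}\to0$. Let $\mu_i$ be the eigenvalues of $\Omega_J$ and put $x_i=(3\eta/4)/(\mu_i+\eta/4)$. By Lemmas 3 and 4, the divergence of the law of $Y^{-J}$ under $\theta_\eta$ from its law under $\theta_{\eta/4}$ is

$$
\frac12\,\mathbb E\sum_i\{x_i-\log(1+x_i)\}\le\frac{\eta^2}4\,\mathbb E\operatorname{tr}\Omega_J^{-2}\le\frac14. \tag{7}
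$$

*Proof of Proposition 2.* Lemma 2 gives $e(\eta)-e(\eta/4)\ge c\varepsilon$. With (7), this proves the bound $c\varepsilon$ for $d\ge1$.

For any $d$, compare white noises with covariances $\{1-(2nT)^{-1/2}\}I$ and $I$. Their divergence is at most $1/4$ even with complete data, and their true errors differ by $(2nT)^{-1/2}$. The larger of the two bounds proves the claim. ∎

*Proof of Proposition 5.* The excess error of each coordinate is non-negative, so it suffices to consider the first. Its forecast is a one-step linear predictor of $X$, with transfer function $P$, say. Let $P_0$ and $P_1$ be the optimal predictors for $f_{\eta/4}$ and $f_\eta$. By orthogonality, the excess errors under the two parameters sum to at least

$$
w_14^{-m}\big\{\langle|P-P_0|^2f_{\eta/4}\rangle+\langle|P-P_1|^2f_\eta\rangle\big\}\ge c\,\langle|P_0-P_1|^2f_{\eta/4}\rangle.
$$

Put $\varrho=f_{\eta/4}/f_\eta$ and $v=-\langle\log\varrho\rangle$. By Lemma 2, $0\le v\le C\eta^a$. Since $|1-P_1|^2f_\eta=\exp u(\eta)\ge1$,

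$$
\langle|P_0-P_1|^2f_{\eta/4}\rangle=\exp\{u(\eta)\}\big(\langle\varrho\rangle-\exp(-v)\big)\ge\langle\varrho-1-\log\varrho\rangle-v^2/2.
$$

The last integrand is non-negative, and $\varrho\le1/2$ for $|\lambda|\le(\eta/2)^a$. The right-hand side is thus at least $c\eta^a-C\eta^{2a}$, which exceeds a positive multiple of $\varepsilon$ for large $T$. The two-point argument and (7) finish the proof. ∎

### B.4. Proof of Proposition 3

We show that $\mathbb E_{\theta_\eta}h$ is very close to a polynomial in $\eta$ of degree $O(\log T)$. Such a polynomial cannot follow $e(\eta)$ near zero.

*Step 1: polynomial approximation.* Call $J$ regular if $\Lambda(J)\le C(\varepsilon^{-1}\log T)^{4m}$, with the constant of Lemma 4. Set $\bar\eta=c_2(\varepsilon/\log T)^{2m}$. By Lemma 3, for $c_2$ small, $\bar\eta^2\operatorname{tr}\Omega_J^{-2}\le1/8$ for every regular $J$.

Fix a regular $J$, and rotate and rescale the retained data so that the coordinates $y_i$ are independent standard normal under $\theta_{\bar\eta}$, using the eigenvectors of $\Omega_J$. Under $\theta_\eta$, for $0<\eta\le\bar\eta$, they are independent with variances $1+\zeta t_i$, where

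$$
\zeta=\eta/\bar\eta-1\in(-1,0],\qquad t_i=\frac{\bar\eta}{\mu_i+\bar\eta},\qquad\sum_it_i^2\le\frac18.
$$

For $|x|<1$, the density of $N(0,1+x)$ relative to $N(0,1)$ has the Hermite expansion

$$
\sum_{k\ge0}\frac{x^k\,\mathrm{He}_{2k}(y)}{2^kk!},
$$

and its squared $L^2$ norm is $(1-x^2)^{-1/2}$. Multiply these expansions and collect powers of $\zeta$. The conditional likelihood ratio is $\sum_k\zeta^kU_k$, where the $U_k$ do not depend on $\zeta$. They are orthogonal under $\theta_{\bar\eta}$, because $U_k$ combines Hermite products of total degree $2k$. Moreover,

$$
\sum_k4^k\|U_k\|_2^2=\prod_i(1-4t_i^2)^{-1/2}\le\sqrt2.
$$

The terms with $k>D$ therefore have combined norm at most $2^{-D}$, uniformly in $|\zeta|\le1$.

Take $D=\lceil(\kappa/2+2)\log_2T\rceil$ and define

$$
\mathcal P(\eta)=\sum_{k=0}^D(\eta/\bar\eta-1)^k\,\mathbb E_{\theta_{\bar\eta}}\big[h\,U_k\mathbf 1\{J\text{ regular}\}\big].
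$$

Apply the Cauchy–Schwarz inequality under $\theta_{\bar\eta}$ to the remainder, and under $\theta_\eta$ to the irregular sets. Assumption 2 and Lemma 4 give

$$
|\mathbb E_{\theta_\eta}h-\mathcal P(\eta)|\le T^{\kappa/2}2^{-D}+T^{\kappa/2}T^{-(\kappa+4)/2}\le2T^{-2}.
$$

*Step 2: the bias.* Let $b=2T^{-2}+\sup_\theta|\mathbb E_\theta\bar h-err(\theta)|$. Since $\mathbb E_\theta\bar h=\mathbb E_\theta h$, we have $|\mathcal P-e|\le b$ on $(0,\bar\eta]$, and by continuity at zero. We claim that $b\ge cD^{-2}\bar\eta^a$.

This is immediate if $b\ge\bar\eta^a$. Otherwise, Lemma 2 gives $|\mathcal P-e(0)|\le C\bar\eta^a$ on $[0,\bar\eta]$. By Markov's inequality (DeVore and Lorentz, 1993, ch. 4), the derivative of a polynomial of degree at most $D$ on this interval is bounded by $2D^2/\bar\eta$ times its supremum norm. Combining this with the lower bound in Lemma 2, for $0<t\le1$,

$$
c\,t^a\bar\eta^a-2b\le\mathcal P(t\bar\eta)-\mathcal P(0)\le CD^2t\,\bar\eta^a.
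$$

Since $a\le1/2$, we have $t^a\ge\sqrt t$. Choosing $\sqrt t=c/(2CD^2)$ proves the claim.

Thus $b\ge c\varepsilon/(\log T)^3$. As $\varepsilon\ge1/T$, the term $2T^{-2}$ is negligible. ∎

### B.5. Proofs of the corollaries

*Proof of Corollary 4.* The first statement follows from Propositions 1 and 2 by solving $\varepsilon=O(T^{-1/2})$. The rate for artificial jackknife averages follows from Propositions 1 and 3, since the expected absolute error dominates the bias.

Every block jackknife subsample contains $\lfloor(1-\bar\delta)T/2\rfloor$ consecutive complete periods. Applying Definition 4 to them with $d=0$ gives a statistic in $[0,1]$ with error $O(T^{-1/2})$. Its average inherits this bound. Conversely, any jackknife average is a function of the complete data, so Proposition 2 with $d=0$ gives the matching lower bound. ∎

*Proof of Corollary 6.* The number of sets of size $d$ containing no whole period is the coefficient of $x^d$ in $\{(1+x)^n-x^n\}^T$. Divided by $(2^n-1)^T$, these coefficients form the law of a sum of $T$ independent variables in $\{0,\dots,n-1\}$, each with mean $n(2^{n-1}-1)/(2^n-1)$.

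Any mode $\hat d$ has probability at least $1/(nT+1)$. By Hoeffding's inequality, it lies within $O(\sqrt{T\log T})$ of the mean of the sum. This proves the limit, and Proposition 3 gives the bound on the bias. ∎
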